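# Optimal White Functionals for Anomaly Detection in Markov Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A white functional is a function of a sliding window of observations whose successive values are i.i.d. under normal operation. We determine how strongly such functionals can react to persistent anomalies when the normal dynamics are a known Markov kernel. For transitions without atoms, we construct one sequence of functionals with growing windows, each of which outputs exact standard Gaussian white noise under normal operation. Asymptotically, this sequence turns every stationary ergodic anomaly of finite Kullback–Leibler rate $K$ into a shift of the mean by $\sqrt{2K}$, and no white functional does better. We also obtain the optimal ROC curve of white binary alarms. We then consider finitely many regimes whose transition densities are bounded above and below. We characterize, up to boundary cases, the finite-alphabet i.i.d. laws that a single functional can produce exactly in all of them.

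## 1 Introduction

An alarm score is easy to use when its values are independent and have a known law under normal operation. Thresholds, alarm counts and cumulative sums can then be calibrated exactly, whatever the system being monitored.

For *independent* observations such scores are readily available, and the limits of detection are given by Kullback–Leibler divergences [1]. For *dynamical systems*, the classical approach monitors prediction residuals [2, 3]. Its nonlinear versions use conditional quantiles [4] or learned innovations [5]. All of these aim for a score that cannot be predicted from earlier states.

Cuturi, Vert and d'Aspremont [6] proposed to skip prediction and search directly for a *white functional*, that is, a function of the observations whose output resembles white noise. Their criteria measure whiteness, and their evidence of detection power is experimental. This leaves open how much power is compatible with whiteness, and whether anything is gained over residuals.

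We answer both questions for persistent anomalies and known dynamics, requiring exact whiteness and finite windows. There are two results.

- **Optimal power (Theorem 5).** Suppose that the normal transitions have no atoms. Against a stationary ergodic anomaly of divergence rate $K$, white alarms with false alarm probability $u$ have supremal detection probability
$$\max\{\beta\le 1:\ \mathrm{kl}(\beta\|u)\le K\},\tag{1}$$
where $\mathrm{kl}$ is the binary divergence. One sequence of alarms approaches this value for all such anomalies. For $0<K<\infty$, the value is asymptotic to $K/\log(1/u)$ as $u\to0$. Thresholded residuals achieve only $O(u)$ when one-step likelihood ratios are bounded. The theorem also covers real-valued scores.

- **Exact reduction to i.i.d. data (Theorem 6).** Take finitely many distinct regimes whose transition densities, relative to an atomless measure, are bounded above and below. We ask for one finite-valued functional whose output is exactly i.i.d. in every regime, with prescribed laws. Explicit inequalities involving spectral radii are necessary for its existence. They are sufficient after an arbitrarily small smoothing of these laws.

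The second problem belongs to Blackwell's comparison of experiments [7]. Its counterpart for large batches of independent samples was solved in [8, 9], and our proof uses that solution. We must in addition handle dependent data, with a rule that has neither a clock nor a random generator.

Section 2 gives definitions and an upper bound on power. Section 3 shows how a sliding window can do without a clock. Sections 4 and 5 prove the two theorems, and Section 6 relates them to other methods. Section 7 returns to the population model of [6] and states the limits of our results.

## 2 Criteria to compare white functionals

The state space $\mathcal Z$ is an uncountable standard Borel space, which we identify with $[0,1]$. A *regime* is a Markov kernel $P$ on $\mathcal Z$. A *functional* with window $L$ is a Borel function $\alpha$ on $\mathcal Z^{L+1}$, and its output is $W_t=\alpha(Z_{t-L},\dots,Z_t)$.

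**Definition 1 (White functional).** *A functional is white for $P$ with law $\nu$ if, for every initial state $Z_0$, its outputs $W_L,W_{L+1},\dots$ under $P$ are i.i.d. with law $\nu$.*

The output $W_t$ is then independent of $Z_{\le t-L}$. Unlike a residual, it may be predictable from the more recent states in its window.

**Definition 2 (Anomaly).** *An anomaly is a stationary ergodic law $Q$ on $\mathcal Z^{\mathbb Z}$, not necessarily Markov. Its divergence rate from $P$ is*
$$K=\mathbb E_Q\,\mathrm{KL}\big(Q(Z_1\in\cdot\mid Z_{\le0})\,\big\|\,P(Z_0,\cdot)\big)\in[0,\infty].$$

We write $Q^\alpha_k$ for the law of $k$ consecutive outputs under $Q$.

**Proposition 3.** *If $\alpha$ is white for $P$ with law $\nu$, then $\mathrm{KL}(Q_k^\alpha\|\nu^{\otimes k})\le kK$ for all $k$.*

*Proof.* Condition on $Z_{\le0}$. By the chain rule, the mean divergence between the laws of $(Z_1,\dots,Z_n)$ under $Q$ and under $P$ is $nK$. Data processing and convexity give $\mathrm{KL}(Q^\alpha_{jk}\|\nu^{\otimes jk})\le(jk+L)K$. The reference measure is a product and the output is stationary, so the left side is at least $j\,\mathrm{KL}(Q_k^\alpha\|\nu^{\otimes k})$. Let $j\to\infty$. □

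Let $\nu$ be a law on $\mathbb R$ with all exponential moments. For $K<\infty$, the mean output under $Q$ is therefore at most
$$m_\nu(K)=\sup\Big\{\int w\,q(dw):\ \mathrm{KL}(q\|\nu)\le K\Big\}.\tag{2}$$
This equals $\sqrt{2K}$ for $\nu=\mathcal N(0,1)$, and equals (1) for $\nu=\mathrm{Bernoulli}(u)$. If $\nu$ has bounded support, we let $m_\nu(\infty)$ be the maximum of that support.

## 3 Forming blocks without a clock

A *local rule of radius $R$* is a shift-equivariant map whose value at $t$ is a Borel function of its input on $[t-R,t+R]$. Delayed by $R$ steps, a local rule applied to $Z$ becomes a functional with window $2R$. When $Z$ starts at time $0$, we consider only outputs whose inputs are all defined.

Both of our constructions process observations in blocks. No local rule applied to i.i.d. variables can partition all of $\mathbb Z$ into intervals of bounded length at least two [10], so some times must be left out. We arrange for them to lie in an exactly i.i.d. set. The proof combines the greedy selection of markers [11] with domination by a product measure, in the spirit of [12].

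**Lemma 4.** *Let $N\ge1$, $\varepsilon\in(0,1)$ and $M=\lceil N/\varepsilon\rceil$. There is a local rule of radius $(M+3)N$ that maps every $\xi\in[0,1)^{\mathbb Z}$ to a sequence $\zeta\in[0,1)^{\mathbb Z}$ and a family of disjoint intervals, called blocks, such that:*

1. *every block has length between $N+1$ and $2N+1$;*
2. *every $t$ with $\zeta_t\ge\varepsilon$ belongs to a block;*
3. *if $\xi$ is i.i.d. uniform, then so is $\zeta$.*

*Proof.* Give time $t$ the color $c_t=\lfloor M\xi_t\rfloor$. Call $t$ *fresh* if $c_t\notin\{c_{t-N},\dots,c_{t-1}\}$. List the colors in this set in increasing order, followed by the other colors in increasing order. Let $\pi_t(c)\in\{0,\dots,M-1\}$ be the position of $c$ in the list, and set
$$\zeta_t=\xi_t+\big(\pi_t(c_t)-c_t\big)/M.$$
Given $\xi_{<t}$, the map $\xi_t\mapsto\zeta_t$ preserves Lebesgue measure, which proves 3. If $t$ is not fresh, then $\zeta_t<N/M\le\varepsilon$.

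For $c=0,\dots,M-1$ in turn, select every fresh time of color $c$ that is farther than $N$ from all times selected in earlier rounds. Two fresh times within distance $N$ have different colors, so selected times are more than $N$ apart. Every fresh time is within distance $N$ of a selected time.

Attach each time within distance $N$ of a selected time to the nearest one, breaking ties to the left. The resulting intervals satisfy 1 and 2. By induction on the color, whether $t$ is selected depends only on colors within distance $MN$. The block of $t$ depends only on the selected times within distance $3N$. □

## 4 White functionals with optimal power

### 4.1 Statement and construction

We write $\nu_\theta$ for the probability measure proportional to $e^{\theta w}\nu(dw)$.

**Theorem 5.** *Assume that $P(x,\cdot)$ has no atoms for every $x$, and let $\nu$ be a law on $\mathbb R$ with all exponential moments. There are functionals $\alpha_N$ with windows $O(N^3)$, depending only on $P$ and $\nu$, each white for $P$ with law $\nu$, such that every anomaly $Q$ with $K<\infty$ satisfies*
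$$\lim_{N\to\infty}\mathbb E_Q\,\alpha_N=m_\nu(K).\tag{3}$$
*If $\nu$ has bounded support, (3) also holds when $K=\infty$. If $K=\mathrm{KL}(\nu_\theta\|\nu)$ for some $\theta>0$, then*
$$\lim_{N\to\infty}\ \sup_k\ \tfrac1k\,\mathrm{KL}\big(Q_k^{\alpha_N}\big\|\nu_\theta^{\otimes k}\big)=0.\tag{4}$$

For $\nu=\mathcal N(0,1)$, the output under $Q$ thus approaches an i.i.d. $\mathcal N(\sqrt{2K},1)$ sequence. No mixing assumption is made on $P$.

The construction ranks the possible trajectories in each block by how anomalous they look. It then outputs the string that has the same rank when output strings are ordered by their sum.

Let $\Phi_x$ be the distribution function of $P(x,\cdot)$, and let $H$ be the quantile function of $\nu$. A *bet* is a function $g(z_{<t};u)$ with positive rational values that depends on finitely many binary digits of its arguments and satisfies $\int_0^1g\,du=1$. Enumerate all bets, with repetitions, so that $g_j$ involves only the last $j$ states and the first $j$ digits of $u$.

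Fix $N\ge2$, and set $\varepsilon=1/N$ and $\mathcal A=\{0,\dots,2^N-1\}$. For $y\in\mathcal A$, define
$$w(y,\zeta)=\begin{cases}H(1-\zeta)&\text{if }\zeta<\varepsilon,\\ H\big(2^{-N}[(1-\varepsilon)y+\zeta-\varepsilon]\big)&\text{otherwise.}\end{cases}$$
If $y$ and $\zeta$ are independent and uniform, the argument of $H$ is uniform, so $w(y,\zeta)$ has law $\nu$. In both cases of the definition,
$$w(y,\zeta)\ge H\big((1-\varepsilon)2^{-N}y\big).\tag{5}$$

- **Input**: the observations $Z$, the kernel $P$, the law $\nu$ and the integer $N$.
- **Output**: the values $W_t$ of $\alpha_N$, up to a fixed delay.
- **Algorithm**:
  1. Compute $U_t=\Phi_{Z_{t-1}}(Z_t)$. Write $2^NU_t=Y_t+\xi_t$ with $Y_t\in\mathcal A$ and $\xi_t\in[0,1)$. Apply Lemma 4 to $\xi$.
  2. For each block $I$ and each $y\in\mathcal A^I$, replay the system. That is, keep $z_t=Z_t$ before $I$, and set $z_t=\Phi^{-1}_{z_{t-1}}(2^{-N}(y_t+\xi_t))$ on $I$. Compute
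  $$S_I(y)=\frac1N\sum_{j=1}^N\prod_{t\in I}g_j(z_{<t};2^{-N}y_t).$$
  3. Order $\mathcal A^I$ by decreasing $S_I(y)$, and separately by decreasing $\sum_{t\in I}w(y_t,\zeta_t)$, breaking ties lexicographically. Let $\tilde Y_I$ be the string whose rank in the second order equals the rank of $Y_I$ in the first.
  4. Set $\tilde Y_t=Y_t$ outside the blocks, and output $W_t=w(\tilde Y_t,\zeta_t)$.

This is a local rule of radius $O(N^3)$.

It remains to fix conventions on null events. Call a transition *irregular* if $U_t=1$ or $\Phi^{-1}_{Z_{t-1}}(U_t)\ne Z_t$, and reset $U_t$ to $0$ in that case. If $\nu$ has bounded support, extend $H$ to $0$ and $1$ by its limits, and output $H(1)$ whenever one of the last $N$ transitions is irregular. For unbounded $\nu$, output $0$ wherever the rule is undefined. These events are null under $P$, and also under $Q$ when $K<\infty$.

### 4.2 Proof of Theorem 5

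*Whiteness.* Under $P$, the variables $U_t$ are i.i.d. uniform from every initial state, so $Y$ and $\xi$ are independent. Condition on $\xi$, which fixes the blocks. The states preceding a block $I$ are then functions of the earlier letters $Y_t$. Hence $Y_I\mapsto\tilde Y_I$ is a permutation of $\mathcal A^I$ determined by those letters.

It follows that $\tilde Y$ is i.i.d. uniform and independent of $\xi$. By Lemma 4, $\zeta$ is i.i.d. uniform too, so $W$ is i.i.d. with law $\nu$.

This also settles the case $K=0$. If irregular transitions have positive $Q$-probability, then $K=\infty$, and for bounded $\nu$ ergodicity gives $Q(W_0=H(1))\to1$. We may therefore assume that $K>0$ and that irregular transitions are $Q$-null.

*Bets recover the divergence rate.* The state $Z_1$ can now be recovered from $(Z_0,U_1)$ under both laws. So $K$ is the divergence of the $Q$-law of $(Z_{\le0},U_1)$ from $\mathrm{law}_Q(Z_{\le0})\otimes\mathrm{Leb}$. This divergence is the increasing limit of its restrictions to finitely many digits. Each restriction is the expected logarithm of a conditional histogram, which can be approximated by positive rational histograms. Thus
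$$\sup_j\ \mathbb E_Q\log g_j(Z_{\le0};U_1)=K.\tag{6}$$

*Counting strings with a large output.* Fix $m<m_\nu(K)$. After mixing with $\nu$ if necessary, we can choose a law $q$ with mean greater than $m$ and $\mathrm{KL}(q\|\nu)<K$. The density $\psi=(dq/d\nu)\circ H$ on $(0,1)$ satisfies $\int\psi H>m$ and $\int\psi\log\psi<K$. Both inequalities persist if we restrict $\psi$ to a large compact subinterval and renormalize.

Let $\varphi_k$ be the mass of this density on $[k2^{-r},(k+1)2^{-r})$. For large $r$, the vector $\var\!phi$ vanishes at $k=0,1$, and
$$\sum_k\varphi_kH\big((k-1)2^{-r}\big)>m,\qquad D:=\sum_k\varphi_k\log(2^r\varphi_k)<K.$$
The first inequality follows from bounded convergence, and the second from Jensen's inequality. Using (6), choose $j$ and $\gamma>0$ with $\mathbb E_Q\log g_j>D+2\gamma$.

Suppose that $N\ge2^r$ and that the first $r$ digits of $y\in\mathcal A$ encode an integer $k\ge2$. Then (5) gives $w(y,\zeta)\ge H((k-1)2^{-r})$ for every $\zeta$. Count the strings whose leading digits have empirical frequencies close to $\varphi$. For all large $N$, all $n>N$ and all $\zeta_1,\dots,\zeta_n$, the method of types gives
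$$\#\Big\{y\in\mathcal A^n:\ \frac1n\sum_tw(y_t,\zeta_t)>m\Big\}\ \ge\ |\mathcal A|^ne^{-n(D+\gamma)}.\tag{7}$$

*Power.* Call a block $I$ *good* if
$$\sum_{t\in I}\log g_j(Z_{<t};U_t)\ge|I|(D+2\gamma),$$
and *bad* otherwise. For large $N$, every good block has $S_I(Y_I)\ge e^{|I|(D+\gamma)}$.

The average of $S_I$ over $\mathcal A^I$ is $1$, as we see by summing out the letters from last to first. The rank of $Y_I$ is therefore at most $|\mathcal A|^{|I|}/S_I(Y_I)$. By (7), the average output on every good block exceeds $m$. At times outside all blocks we have $\zeta_t<\varepsilon$, so $W_t\ge H(1-1/N)>m$ for large $N$.

Let $B_N$ be the event that time $0$ lies in a bad block. By stationarity, replacing the outputs on each good block by their average does not change the mean output. Hence
$$\mathbb E_QW_0\ge m\big(1-Q(B_N)\big)-\mathbb E_Q\big[|W_0|1_{B_N}\big].$$
By the ergodic theorem, applied forward and backward, averages of $\log g_j$ over intervals containing $0$ converge almost surely as their lengths grow. Thus $Q(B_N)\to0$.

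The variables $W_0$ are uniformly integrable in $N$. This is clear for bounded $\nu$. Otherwise $K<\infty$, and Proposition 3 and the variational formula for divergence give, for all $b,c>0$,
$$b\,\mathbb E_Q\big[|W_0|1_{|W_0|>c}\big]\le K+\log\int e^{b|w|1_{|w|>c}}\,\nu(dw).$$
Let $c\to\infty$ and then $b\to\infty$.

We conclude that $\liminf_N\mathbb E_QW_0\ge m$. Together with the upper bound (2), this proves (3).

*Convergence of the law.* Suppose that $K=\mathrm{KL}(\nu_\theta\|\nu)$, and let $m_\theta$ be the mean of $\nu_\theta$. Then
$$0\le\tfrac1k\mathrm{KL}(Q_k^{\alpha_N}\|\nu_\theta^{\otimes k})=\tfrac1k\mathrm{KL}(Q_k^{\alpha_N}\|\nu^{\otimes k})-K+\theta\,(m_\theta-\mathbb E_QW_0).$$
By Proposition 3, this is at most $\theta(m_\theta-\mathbb E_QW_0)$. Since $m_\theta\le m_\nu(K)$, (4) follows from (3). □

## 5 Functionals that are white in several regimes

The output in Theorem 5 is exactly white only under normal operation. An exact reduction to an i.i.d. detection problem requires whiteness in the anomalous regimes as well.

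### 5.1 A spectral characterization

Let $\lambda$ be an atomless probability measure on $\mathcal Z$. Consider $d\ge2$ regimes $P_i(x,dz)=p_i(x,z)\lambda(dz)$ such that, for some $\delta>0$,
$$\delta\le p_i\le1/\delta,\qquad\text{and no two }p_i\text{ agree }\lambda\otimes\lambda\text{-almost everywhere}.\tag{8}$$

An *experiment* is a finite stochastic matrix $E$ with $d$ rows that have a common support. For $a\in\mathbb R^d$ with $\sum_ia_i=1$, its Hellinger transform is $h_E(a)=\sum_b\prod_iE_{ib}^{a_i}$, where zero columns are omitted.

Let $T_a$ be the integral operator, acting on bounded functions, with kernel $\prod_ip_i(x,z)^{a_i}$. Let $r(a)$ be its spectral radius. Among vectors with sum $1$, write $A_+$ for those with nonnegative coordinates, and $A_-$ for those with exactly one positive coordinate.

Let $F$ be an experiment with positive rows $q_1,\dots,q_d$ on a finite set $\mathcal Y$. We call $F$ *attainable* if a single functional is white for $P_i$ with law $q_i$, for every $i$. We write $F^\eta$ for the experiment with entries $(1-\eta)q_i(y)+\eta/|\mathcal Y|$.

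**Theorem 6.** *Assume (8). If $F$ is attainable, then*
$$h_F\ge r\ \text{ on }A_+,\qquad h_F\le r\ \text{ on }A_-.\tag{9}$$
*Conversely, if (9) holds, then $F^\eta$ is attainable for every $\eta\in(0,1)$. The set of attainable $F$ and the set defined by (9) therefore have the same interior and the same closure.*

*Proof of necessity.* The first $n$ outputs are a function of the first $n+L-1$ transitions. From an initial state $x$, these transitions have Hellinger transform $T_a^{n+L-1}1(x)$. The homogeneous function $\prod_ix_i^{a_i}$ is concave for $a\in A_+$ and convex for $a\in A_-$. By Jensen's inequality, $h_F(a)^n$ is at least $T_a^{n+L-1}1(x)$ in the first case, and at most this value in the second. Take $n$th roots and let $n\to\infty$. □

We prove sufficiency in the next two subsections.

### 5.2 Exact codes on long blocks

Write $E\succeq F$ if $F=E\Gamma$ for a stochastic matrix $\Gamma$. This means that a sample of $F$ can be simulated from a sample of $E$ without knowing the regime. Tensor powers of experiments are taken row by row.

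Set $s_0=1-1/d$. Let $\mathcal T$ be the compact set of triples $\tau=(k,v,s)$, where $1\le k\le d$, $v$ is a probability vector on the indices other than $k$, and $s\in[-s_0,\infty]$. With $\ell(b)=\sum_jv_j\log(E_{kb}/E_{jb})$, define
$$D_\tau(E)=\frac1s\log\sum_bE_{kb}e^{s\ell(b)}=\frac1s\log h_E(a_\tau),\qquad a_\tau=(1+s)e_k-sv.$$
At $s=0$ and $s=\infty$ we take the limits $\sum_bE_{kb}\ell(b)$ and $\max_b\ell(b)$. These multivariate Rényi divergences are continuous in $\tau$, nondecreasing in $s$, and additive under tensor products. The vectors $a_\tau$ range over $A_+\cup A_-$.

**Theorem 7 (Farooq, Fritz, Haapasalo and Tomamichel [9]).** *If two experiments satisfy $D_\tau(E)>D_\tau(F)$ for all $\tau\in\mathcal T$, then $E^{\otimes k}\succeq F^{\otimes k}$ for all sufficiently large $k$.*

**Lemma 8.** *Assume (8) and (9), let $\eta\in(0,1)$, and write $F'=F^\eta$, with rows $q_i'$. For every sufficiently large $l$, there is a randomized Borel map from $(Z_0,\dots,Z_{l-1})$ to $\mathcal Y^l$ whose output has law $(q_i')^{\otimes l}$ under $P_i$, for every $i$ and every initial state.*

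*Proof.* We condition on every $n$th state, which leaves independent bridges. We reduce these to finitely many types and apply Theorem 7 to each type.

*Step 1: bridges.* Let $n\ge2$. Given $Z_0=x$ and $Z_n=x'$, the intermediate states have density
$$f_i=\frac{\prod_{t=1}^np_i(z_{t-1},z_t)}{p_i^{(n)}(x,x')}\in[\delta^{n+1},\delta^{-n-1}].$$
Here the $n$-step density $p_i^{(n)}$ lies in $[\delta,1/\delta]$. Let $E^{x,x'}$ be the experiment that records only $(\lfloor\log f_i\rfloor)_{i\le d}$. Its alphabet is finite and can be taken independent of $x,x'$.

Write $|a|=\sum_i|a_i|$. Any two values of the kernel of $T_a^n$ differ by a factor of at most $\delta^{-4|a|}$, and $r(a)^n$ lies between the infimum and the supremum of this kernel. Dividing the kernel by $\prod_ip_i^{(n)}(x,x')^{a_i}$ gives the Hellinger transform of the bridge, at a cost of a factor of at most $\delta^{-|a|}$. Quantization costs a factor of at most $e^{|a|}$, because each $f_i$ varies by a factor of at most $e$ on a cell. With $\kappa=1+5\log(1/\delta)$, every $E=E^{x,x'}$ therefore satisfies
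$$|\log h_E(a)-n\log r(a)|\le\kappa|a|.\tag{10}$$

Let $\mathcal E_n$ be the closure of the set of matrices $E^{x,x'}$. Ratios within a column are bounded by $\delta^{-2n-2}$, and $h_E(a)$ is jointly continuous in $(E,a)$ under such a bound. So $\mathcal E_n$ is a compact set of experiments, all satisfying (10).

*Step 2: a uniform gap.* Suppose that $a\in A_+$ has at least two positive coordinates. Then $\prod_ip_i^{a_i}\le\sum_ia_ip_i$, with strict inequality on a set of positive measure. Hence $T_a1\le1$ and $\epsilon:=\int(1-T_a1)\,d\lambda>0$. It follows that $T_a^21\le1-\delta\epsilon$, so $r(a)<1$.

For $s\notin\{0,\infty\}$, put $\bar D_\tau=s^{-1}\log r(a_\tau)$. By (10), this is the limit of $D_\tau(E^{x,x'})/n$, so it is nondecreasing in $s$. It is positive at $s=-s_0$, and $\log r$ is Lipschitz by (8). By compactness in $v$, there is a constant $c>0$ with $\bar D_\tau\ge c$.

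Define the continuous function $\Delta_\tau=\max(D_\tau(F),c)$ on $\mathcal T$. Condition (9) gives $\bar D_\tau\ge\Delta_\tau$ for $s\notin\{0,\infty\}$. We claim that $D_\tau(F')<\Delta_\tau$ for every $\tau\in\mathcal T$.

- For $0<s<\infty$, convexity gives $h_{F'}(a_\tau)\le(1-\eta)e^{s\Delta_\tau}+\eta<e^{s\Delta_\tau}$.
- For $s<0$, concavity gives the same inequalities reversed.
- For $s=0$, joint convexity of KL gives $D_\tau(F')\le(1-\eta)\Delta_\tau$.
- For $s=\infty$, concavity of the geometric mean gives, at each letter,
$$q_k'<e^{\Delta_\tau}\Big((1-\eta)\prod_jq_j^{v_j}+\frac{\eta}{|\mathcal Y|}\Big)\le e^{\Delta_\tau}\prod_j(q_j')^{v_j}.$$

By compactness, $\Delta_\tau\ge D_\tau(F')+2\gamma$ for some $\gamma>0$ and all $\tau$.

By uniform continuity of $\Delta$, there is also a $\sigma>0$ with the following property. From any $\tau$, decreasing $s$ if necessary, we can reach a point $\tau'$ of $\mathcal T_\sigma=\{\sigma\le|s|\le1/\sigma\}$ with $\Delta_{\tau'}\ge\Delta_\tau-\gamma$.

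*Step 3: finitely many types.* For each $E\in\mathcal E_n$, choose $\rho>0$ so small that the smoothed experiment $G=E^\rho$ satisfies $|\log h_G(a_\tau)-\log h_E(a_\tau)|\le1$ on $\mathcal T_\sigma$. By monotonicity in $s$ and (10),
$$D_\tau(G)\ge D_{\tau'}(G)\ge n\bar D_{\tau'}-C\ge n\big(D_\tau(F')+\gamma\big)-C,$$
where $C$ does not depend on $n$, $E$ or $\tau$. For large $n$, we obtain
$$D_\tau(G)>(n+1)D_\tau(F')\qquad\text{for all }\tau\in\mathcal T.\tag{11}$$

Moreover, for $i\ne j$, (10) shows that $\sum_b\sqrt{E_{ib}E_{jb}}\to0$ uniformly on $\mathcal E_n$. Fix $n$ such that (11) holds and the maximum likelihood guess of the regime errs with probability less than $1/2$ in every row of every $E\in\mathcal E_n$. The confusion matrix of this guess is strictly diagonally dominant, so the rows of $E$ are linearly independent.

Write $G=E\Gamma$, where $\Gamma$ is the smoothing matrix, which has positive entries. For $\tilde E$ near $E$, set
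$$\tilde\Gamma=\Gamma+\tilde E^{\top}(\tilde E\tilde E^{\top})^{-1}(E-\tilde E)\Gamma.$$
The rows of $\tilde\Gamma$ sum to $1$, its entries are positive when $\tilde E$ is close enough to $E$, and $\tilde E\tilde\Gamma=G$.

Finitely many such neighborhoods cover $\mathcal E_n$. We obtain experiments $G_1,\dots,G_J$ satisfying (11), such that every bridge can be converted exactly into one of them. Both the type and the conversion are Borel functions of the endpoints.

*Step 4: assembling the code.* By Theorem 7, there is a $k_0$ such that
$$G_j^{\otimes k}\succeq(F')^{\otimes(n+1)k}\qquad\text{for all }j\le J,\ k\ge k_0.$$
Condition on $Z_0,Z_n,Z_{2n},\dots$. In each regime, the $\lfloor(l-1)/n\rfloor$ observed bridges are then independent. Group them by type, discard the groups with fewer than $k_0$ members, and convert the remaining groups.

This produces at least $(n+1)(\lfloor(l-1)/n\rfloor-Jk_0)$ independent samples of $F'$, which is at least $l$ for large $l$. Keep the first $l$ samples. Their conditional law does not depend on the states on which we conditioned. □

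### 5.3 From block codes to a sliding window

We need randomness to run these codes and to place the blocks. It must be extracted from the data, have the same law in all regimes, and be independent of the code outputs. We use a parametrized form of the purification principle of Dvoretzky, Wald and Wolfowitz [13].

**Lemma 9.** *Let $\mathcal X$ be standard Borel, and let $\psi_1,\dots,\psi_J$ be bounded nonnegative Borel functions on $\mathcal X\times\mathcal Z$. There is a Borel map $\xi:\mathcal X\times\mathcal Z\to[0,1)$ such that, for all $x$, all $j$ and all Borel sets $B\subset[0,1)$,*
$$\int1_{\{\xi(x,z)\in B\}}\psi_j(x,z)\,\lambda(dz)=\mathrm{Leb}(B)\int\psi_j(x,z)\,\lambda(dz).$$

*Proof.* Since $\lambda$ is atomless, the Hobby–Rice theorem [14] provides $J$ cuts of $[0,1]$ such that the alternate intervals carry half of each measure $\psi_j(x,\cdot)\lambda$. These equations are Borel in $x$ and continuous on the compact set of ordered cuts. They therefore admit a Borel selection of solutions [15, Chapter 18].

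Use this split as the first binary digit of $\xi$, and repeat the argument on each half. The digits are independent and fair under each nonzero measure $\psi_j(x,\cdot)\lambda$, once it is normalized. □

*Proof of sufficiency in Theorem 6.* Let $F'=F^{\eta/2}$, with rows $q_i'$, and define $\varepsilon$ by $(1-\varepsilon)(1-\eta/2)=1-\eta$. Choose $N$ such that Lemma 8 applies to $F'$ for all $l>N$.

Lemma 9 with $\psi_i=p_i$ turns one further transition into a variable that is uniform given the past, in every regime. Use this variable to run the randomized map of Lemma 8. For every interval $I=\{t_0+1,\dots,t_0+l\}$ with $N<l\le2N+1$, we obtain a deterministic function $X_I\in\mathcal Y^I$ of $Z_{t_0},\dots,Z_{t_0+l}$. Under $P_i$, it has law $(q_i')^{\otimes I}$ given $Z_{\le t_0}$. We use the same function for all intervals of the same length.

Consider the martingales
$$R_t^{i,I,y}=P_i(X_I=y\mid Z_{\le t}).$$
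For a given $t>2N$, there are finitely many of them with $t\in I$, and each is a Borel function of $Z_{t-2N-1},\dots,Z_t$. Apply Lemma 9 to the functions $p_i(Z_{t-1},Z_t)R_t^{i,I,y}$, with $z=Z_t$ and with the preceding $2N+1$ states as the parameter $x$. This yields a time-invariant functional $\xi_t$ such that, whenever $t\in I$,
$$\mathbb E_i\big[R_t^{i,I,y}1_{\{\xi_t\in B\}}\mid Z_{<t}\big]=\mathrm{Leb}(B)\,R_{t-1}^{i,I,y}.\tag{12}$$
Summing over $y$ shows that $\xi_t$ is uniform given $Z_{<t}$.

Now fix disjoint intervals $I_1,\dots,I_k$ of allowed lengths in $(2N,T]$, and strings $y_1,\dots,y_k$. Let
$$R_t=P_i(X_{I_1}=y_1,\dots,X_{I_k}=y_k\mid Z_{\le t}).$$
For $t\in I_j$, this is the product of $R_t^{i,I_j,y_j}$, indicators for the earlier intervals, and constants for the later ones. Outside the intervals, $R_t=R_{t-1}$. So (12) holds for $R_t$ at every time in $(2N,T]$. Iterating backward from $T$ gives
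$$P_i\big(X_{I_j}=y_j\ \forall j,\ \ \xi_t\in B_t\ \forall t\in(2N,T]\big)=\prod_j(q_i')^{\otimes I_j}(y_j)\prod_t\mathrm{Leb}(B_t).\tag{13}$$

Apply Lemma 4 to $\xi$. The blocks are functions of $\xi$, and only finitely many families of blocks can meet a given finite set of times. By (13), the letters of the strings $X_I$ on the selected blocks are therefore i.i.d. with law $q_i'$, conditionally on $\xi$.

Identify $\mathcal Y$ with $\{0,\dots,|\mathcal Y|-1\}$, and define
$$W_t=\begin{cases}\lfloor|\mathcal Y|\zeta_t/\varepsilon\rfloor&\text{if }\zeta_t<\varepsilon,\\ (X_I)_t&\text{otherwise, where }I\text{ is the block containing }t.\end{cases}$$
This is a local rule. Since $\zeta$ is i.i.d. uniform, its output under $P_i$ is i.i.d. with law $(1-\varepsilon)q_i'+\varepsilon/|\mathcal Y|$. That law is the $i$th row of $F^\eta$.

Finally, $F^\eta\to F$ as $\eta\to0$, and every interior point of the set defined by (9) has the form $F^\eta$ with $F$ in that set. This proves the last assertion of the theorem. □

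### 5.4 Whiteness on a neighborhood of regimes

Under (8), informative functionals that are white in every regime always exist. Indeed, (9) holds whenever all $|\log(q_i/q_j)|$ are at most the constant $c$ of Step 2. This fails if the finite family is replaced by a neighborhood.

**Proposition 10.** *Let $\delta\le p\le1/\delta$ be a transition density. Suppose that $\alpha$ is white, with some law, for every transition density in a uniform neighborhood of $p$. Then its output law is the same for all bounded transition densities.*

*Proof.* Along a segment of kernels, the probability of an event involving $n$ transitions is a polynomial of degree at most $n$. Whiteness is thus a family of polynomial identities, and extends to all bounded densities.

Fix an output event, and let $g(P)$ be its probability under $P$. Along a segment, the polynomial $g^n$ has degree at most $n+L-1$ for every $n$. So $g$ is affine.

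Choose a set $A$ with $\lambda(A)=1/2$, and suppose that the rows of $P$ and $P'$ agree on $A$. Replace these rows by $\lambda(\cdot\mid A)$ to obtain $\tilde P$ and $\tilde P'$. Starting in $A$ shows that $g(\tilde P)=g(\tilde P')$. Since $P-P'=\tilde P-\tilde P'$, we get $g(P)=g(P')$. The same argument applies to the complement of $A$, and any two kernels are linked by two such changes. □

## 6 Relation to other methods and discussion

*Residuals.* An ideal residual or innovation alarm [2, 4, 5] has false alarm probability $u$ conditionally on any history. Against a Markov anomaly with $Q(x,\cdot)\le CP(x,\cdot)$, its detection probability is therefore at most $Cu$, whatever its window. For $0<K<\infty$, the ratio of (1) to this bound tends to infinity as $u\to0$. In this sense, searching directly for whiteness, as proposed in [6], gives an unbounded gain.

*The cost of whiteness in both regimes.* Suppose that an alarm is also exactly white under such an anomaly, and that (8) holds. Then (9) gives $u^{-s}\beta^{1+s}\le C^s$ for all $s>0$, so again $\beta\le Cu$. The approximate whiteness in (4) therefore cannot be made exact in general.

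*Universal and sequential tests.* Universal tests based on empirical laws or codes go back to Hoeffding [1]; see [16] for time series. Our statistic $S_I$ is of this kind. Theorem 5 shows that its evidence can be carried, with no asymptotic loss, by an exactly white and time-invariant score.

A CUSUM test [3] applied to our Gaussian score has exactly the false alarm law that it has on white noise. With increments $\theta W_t-\theta^2/2$ and $\theta=\sqrt{2K}$, its drift under an anomaly of finite rate $K$ tends to $K$. This is the drift of the log-likelihood ratio for a known anomaly.

*Comparison of experiments.* Mu, Pomatto, Strack and Tamuz [8] related large-sample Blackwell dominance to Rényi divergences for two hypotheses, and [9] treated finitely many. Both concern independent samples and randomized maps on batches. Theorem 6 gives a deterministic sliding-window rule for Markov inputs. Spectral formulas for Rényi divergence rates are classical [17], and related spectral radii appear as coding invariants in Tuncel's work [18].

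*Ergodic theory.* Sinai's theorem [19] produces i.i.d. functions of a stationary ergodic process of positive entropy, using infinite windows. An infinite window identifies an ergodic regime without error. The divergence constraints studied here arise because the window is finite.

## 7 Consequences for a population dynamics model

The stochastic Lotka–Volterra model of [6] evolves on $[0,1]^4$, with Gaussian noise and random resets near the boundary. Its transition density is bounded above and below. Theorem 5 therefore applies to it, and Theorem 6 applies to any finite collection of coefficients that give distinct kernels.

To indicate the size of the gain, ignore the boundary and let an anomaly shift each transition by half a noise standard deviation, so that $K=1/8$. At $u=10^{-6}$, the best alarm that is conditionally calibrated on past states has detection probability about $1.1\times10^{-5}$. The limit (1) is about $1.5\times10^{-2}$, and approaching it requires no knowledge of the direction of the shift.

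These results describe what is attainable in principle. They concern persistent regimes and do not locate isolated outliers. The functionals are Borel rather than smooth, our constructions are not computationally efficient, and we give no convergence rate in (3).

The normal kernel is also assumed known, although long windows do not amplify errors in it. If the true stationary ergodic law has divergence rate $\kappa$ from the fitted kernel, Proposition 3 shows that the actual false alarm probability $u'$ satisfies $\mathrm{kl}(u'\|u)\le\kappa$ for every window length. Efficient kernel approximations of these functionals, and the boundary cases of (9), remain open.

## References

[1] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 36, 1965.

[2] R. K. Mehra and J. Peschon. An innovations approach to fault detection and diagnosis in dynamic systems. *Automatica*, 7, 1971.

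[3] M. Basseville and I. V. Nikiforov. *Detection of Abrupt Changes: Theory and Application*. Prentice-Hall, 1993.

[4] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 23, 1952.

[5] X. Wang and L. Tong. Innovations autoencoder and its application in one-class anomalous sequence detection. *J. Mach. Learn. Res.*, 23, 2022.

[6] M. Cuturi, J.-P. Vert, and A. d'Aspremont. White functionals for anomaly detection in dynamical systems. In *Advances in Neural Information Processing Systems 22*, 2009.

[7] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.

[8] X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 2021.

[9] M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel. Matrix majorization in large samples. *IEEE Trans. Inform. Theory*, 70, 2024.

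[10] A. E. Holroyd, O. Schramm, and D. B. Wilson. Finitary coloring. *Ann. Probab.*, 45, 2017.

[11] W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems*, 2, 1982.

[12] T. M. Liggett, R. H. Schonmann, and A. M. Stacey. Domination by product measures. *Ann. Probab.*, 25, 1997.

[13] A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 22, 1951.

[14] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 16, 1965.

[15] C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*, third edition. Springer, 2006.

[16] B. Ryabko and J. Astola. Universal codes as a basis for time series testing. *Stat. Methodol.*, 3, 2006.

[17] Z. Rached, F. Alajaji, and L. L. Campbell. Rényi's divergence and entropy rates for finite alphabet Markov sources. *IEEE Trans. Inform. Theory*, 47, 2001.

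[18] S. Tuncel. Conditional pressure and coding. *Israel J. Math.*, 39, 1981.

[19] Ya. G. Sinai. On a weak isomorphism of transformations with invariant measure. *Mat. Sb.*, 63, 1964.
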